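\documentclass[12pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tA}{t^{\mathrm{A}}}
\newcommand{\tL}{t^{\mathrm{L}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{\bf On what spectral embeddings retain and\\ the two truths phenomenon in\\ stochastic block model graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjacency and Laplacian spectral embedding are usually compared in regimes where both succeed. We show that the choice between them can decide which communities are recoverable at all. For every stochastic block model with fixed edge probabilities and every smooth degree normalization, we find a sharp threshold for communities of order $\sqrt n$ vertices. Above it, single linkage clustering of the embedding recovers the community exactly. Below it, no procedure, whatever its running time, finds a positive fraction of the community from a finite-precision record of the embedding, even if a small power of $n$ additional eigenvectors is kept. The thresholds obey a conservation law, so no normalization improves on another everywhere in the graph. In every two-block model with unequal degrees, adjacency embedding is strictly better in the core and Laplacian embedding is strictly better in the periphery. There are therefore graphs in which each embedding recovers a community that the other loses, and no normalization retains both. We also identify the unique minimax normalization, which for small edge probabilities is a regularized Laplacian.
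\end{abstract}

\section{Preface}

A spectral embedding replaces a graph by a few eigenvectors of an associated matrix, and later inference sees only those eigenvectors. Cape, Tang, and Priebe (2019) asked how the structure of a network should determine the choice of matrix. Using Chernoff information, they gave evidence that the adjacency matrix suits dense graphs and core-periphery structure, while the normalized Laplacian suits sparser graphs.

This paper takes up their question at the scale where an embedding begins to discard information. It determines which communities a given embedding retains and which it loses, and relates the answer to their position in the network. The material is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:intro} gives the model and discusses earlier work.
\item Section~\ref{sec:prelim} defines the embeddings and quotes the random matrix theorem used in the proofs.
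\item Section~\ref{sec:perf} states the main, all-or-nothing theorem.
\item Section~\ref{sec:structure} compares embeddings, first for two blocks and then for $K$ blocks.
\item Section~\ref{sec:disc} discusses consequences and limitations.
\item Section~\ref{sec:supp} contains the proofs.
\end{itemize}

\section{Introduction}\label{sec:intro}

We work with a stochastic block model (SBM) whose large blocks contain small communities.

\begin{definition}[SBM with small communities]\label{def:model}
Fix $K\ge1$, a symmetric matrix $B\in(0,1)^{K\times K}$ of any rank $d_0$, and a positive probability vector $\pi$. Partition $[n]$ into \emph{blocks} $V_1,\dots,V_K$ with $|V_k|/n\to\pi_k$. The \emph{background} $A^\circ$ is symmetric, and its entries on and above the diagonal are independent, with $A^\circ_{ii'}\sim\mathrm{Bernoulli}(B_{kl})$ for $i\in V_k$, $i'\in V_l$.

Fix $J\ge0$. For each $j\in[J]$ fix a block $k(j)$, a probability $q_j\in[0,1]$ different from $B_{k(j)k(j)}$, and sizes $s_j$ such that $s_j/\sqrt n$ has a positive finite limit. Independently of $A^\circ$, draw disjoint \emph{communities} $C_j\subset V_{k(j)}$ with $|C_j|=s_j$ uniformly at random. The adjacency matrix $A$ is obtained from $A^\circ$ by redrawing the edges inside each $C_j$ independently with probability $q_j$. The \emph{strength} of $C_j$ is
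\[
\theta_j:=\lim_{n\to\infty}\frac{s_j\,|q_j-B_{k(j)k(j)}|}{\sqrt n}.
\]
\end{definition}

Given the communities, $A$ is a very unbalanced $(K+J)$-block SBM with fixed edge probabilities, and its mean has rank at most $d_0+J$. The size $\sqrt n$ is the one at which a community competes with the spectral norm of the noise.

Adjacency spectral embedding (ASE) and Laplacian spectral embedding (LSE) were compared through within-block variances by Sarkar and Bickel (2015), and through the Chernoff information between Gaussian limits by Tang and Priebe (2018). Cape, Tang, and Priebe (2019) mapped the resulting ratio $\rho^\star$ over families of block models. Park and Hao (2026) extend such comparisons to powers of the degree, and Pham and Gallagher (2026) study what drives disagreement between ASE and LSE. In the setting of the Chernoff comparison, both embeddings recover every block for large $n$, and only their accuracy is at issue.

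Data suggest a more drastic difference. Priebe et al.\ (2019) found that ASE and LSE split the same connectome in two different, meaningful ways, and named this the \emph{two truths} phenomenon. There, two clusters are requested from a graph with four groups. We prove that two truths can occur even when the embedding dimension is at least the rank of the model and the subsequent inference is unrestricted.

The thresholds below are instances of the transition of Baik, Ben Arous, and P\'ech\'e (2005), and our treatment of outlying eigenvalues follows Benaych-Georges and Nadakuditi (2011) and Knowles and Yin (2013). See Bhattacharya, Chakrabarty, and Hazra (2026) for recent work on generalized Wigner matrices. For graphs, the transition appears in Nadakuditi and Newman (2012) and in the planted clique problem (Alon, Krivelevich, and Sudakov, 1998; Deshpande and Montanari, 2015). The closest work on normalization is by Tiomoko Ali and Couillet (2016), who locate the transition for weak communities of linear size in a degree-corrected model and optimize it over powers of the degree.

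Below such a transition, the usual conclusion is that the leading eigenvectors are nearly orthogonal to the signal. This does not settle what can be computed from them, and non-outlying eigenvectors are in fact biased toward a subcritical signal (Bloemendal et al., 2016). Montanari, Reichman, and Zeitouni (2017) prove an impossibility theorem for Gaussian matrices, but it concerns eigenvalues alone.

To our knowledge, the following are new.
\begin{enumerate}
\item An information-theoretic converse for eigenvectors: below the threshold, no function of the recorded embedding locates the community (Theorem~\ref{thm:main}).
\item A description of all thresholds attainable by degree normalization, and of where in the graph ASE and LSE each win (Theorems~\ref{thm:cons} and~\ref{thm:core}).
\item Graphs on which the two embeddings provably recover different communities, and graphs for which $K$ different embeddings are needed (Theorems~\ref{thm:two} and~\ref{thm:cons}).
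\end{enumerate}
The last item has a relative in Dhara et al.\ (2024), where two matrices are needed to reach the exact recovery threshold in a censored block model. Their lower bound is for a specified class of spectral algorithms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\spr$ for spectral radius, and $1/x$ for the entrywise reciprocal of a vector. The letters $c,C$ denote positive constants. An event is \emph{overwhelming} if its complement has probability $O(n^{-C})$ for every $C$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\xi Y$ is overwhelming for every $\xi>0$. When parameters are present, the bound is meant to hold for all of them simultaneously.

The limiting relative degrees and the variance matrix of the background are
\[
\mu_k:=\sum_l\pi_lB_{kl},\qquad S_{kl}:=\pi_lB_{kl}(1-B_{kl}).
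\]

\subsection{Degree-normalized spectral embeddings}

\begin{definition}[Spectral embedding]
A \emph{normalization} is a continuously differentiable function $\varphi:(0,1]\to(0,\infty)$. Put $\varphi_k:=\varphi(\mu_k)$ and
\[
D:=\diag\Bigl(\varphi\bigl(n^{-1}\textstyle\sum_{i'}A_{ii'}\bigr)\Bigr),\qquad L:=n^{-1/2}D^{-1/2}AD^{-1/2}.
\]
Let $(\lambda_r,u_r)$ be orthonormal eigenpairs of $L$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The \emph{embedding into $\R^d$} is the matrix with columns $|\lambda_r|^{1/2}u_r$, $r\le d$.
\end{definition}

Up to scale, $\varphi\equiv1$ gives ASE, $\varphi(x)=x$ gives LSE, and $\varphi(x)=x+\tau$ gives the regularized Laplacian. Outside an event of exponentially small probability, only the values of $\varphi$ near the $\mu_k$ are used. We may therefore alter $\varphi$ near zero and assume that it is Lipschitz and bounded below on $[0,1]$.

Exact real numbers can encode an entire graph, so a statement about the information in an embedding needs a precision.

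\begin{definition}[Record of an embedding]\label{def:record}
Let $\varepsilon=\varepsilon_n\in(0,1]$. The \emph{record} of the embedding consists of $\lambda_1,\dots,\lambda_d$ rounded to multiples of $n^{-10}$, together with the matrix $\widehat U$ whose columns are $u_r+\sigma_rZ_r$. Here the $Z_r$ are independent standard Gaussian vectors, and
\[
\sigma_r:=n^{-1}(\log n)^{-1/3}\quad(r\le d_0),\qquad \sigma_r:=\varepsilon\,n^{-1/2}\quad(r>d_0).
\]
\end{definition}

\begin{remark}[Size of the recording error]
The central limit theorems behind the Chernoff comparison describe fluctuations of order $n^{-1}$ in the entries of the first $d_0$ eigenvectors. The recording error is of smaller order than these fluctuations. The other eigenvectors are recorded to relative accuracy $\varepsilon$, which may be a negative power of $n$.
\end{remark}

\subsection{A local law}

The following is a weakened special case of the edge shape, rigidity and anisotropic local law theorems for Wigner-type matrices.

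\begin{theorem}[adapted from Ajanki, Erd\H{o}s, and Kr\"uger, 2017, 2019]\label{thm:aek}
Let $H$ be a real symmetric $n\times n$ matrix whose entries are centered, independent up to symmetry, and $O(n^{-1/2})$. Suppose that $n\operatorname{Var}(H_{ii'})$ lies in $[c,C]$ and depends only on the blocks of $i$ and $i'$. The equations
\[
1/m_i(z)=z-\sum_{i'}\operatorname{Var}(H_{ii'})\,m_{i'}(z)
\]
have a unique solution of the form $m_i(z)=\int(z-x)^{-1}\nu_i(dx)$. It is constant on blocks. The $\nu_i$ are symmetric probability measures with a common support, whose maximum $E_n$ is of order one, and their densities are at most $C(E_n-|x|)^{1/2}$. Put $G(z):=(z-H)^{-1}$ and $m(z):=\diag(m_i(z))$. Then:
\begin{enumerate}
\item[(i)] $\|H\|\le E_n+O_\prec(n^{-2/3})$, and the $r$th largest eigenvalue of $H$ is $E_n+O_\prec((r/n)^{2/3})$.
\item[(ii)] Fix $\Lambda$. For deterministic unit vectors $a,b$, and for $z=\lambda+\mathrm i\eta$ with $E_n\le|\lambda|\le\Lambda$ and $n^{-1/2}\le\eta\le1$,
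\[
a^\top\bigl(G(z)-m(z)\bigr)b\prec n^{-1/2}\eta^{-1/4}.
\]
This holds simultaneously in $z$, with probability bounds that do not depend on $a,b$.
\end{enumerate}
\end{theorem}

We write $m_k$ for the value of $m_i$ on $V_k$. By the density bound, $m_k$ is bounded and uniformly $\frac12$-H\"older on $\{|\operatorname{Re}z|\ge E_n\}$. In particular $|\operatorname{Im}m_k(z)|\le C\sqrt\eta$ there. On the real axis $m_k$ is odd, and it is positive and decreasing on $[E_n,\infty)$.

\section{Spectral embedding performance}\label{sec:perf}

The performance of a normalization is described by one number for each block.

\begin{lemma}\label{lem:thr}
There is a unique pair $(t,E)\in(0,\infty)^K\times(0,\infty)$ such that
\begin{equation}\label{eq:thr}
t_k+\sum_l\frac{S_{kl}}{t_l}=E\varphi_k\quad(k\in[K]),\qquad \spr\bigl(S\diag(t)^{-2}\bigr)=1 .
\end{equation}
It depends continuously on $S$ and $(\varphi_k)$.
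\end{lemma}

We call $t=t(\varphi)$ the \emph{threshold vector}, and write $\tA$ and $\tL$ for those of ASE and LSE. A community $C_j$ is \emph{visible}, \emph{critical} or \emph{invisible} for $\varphi$ according as $\theta_j$ is greater than, equal to or less than $t_{k(j)}$.

\begin{theorem}[All or nothing]\label{thm:main}
Fix a normalization. Let $d\ge d_0+J$ and $d\,\varepsilon^{-2}\le n^{1/30}$.
\begin{enumerate}
\item[(a)] Suppose that no community is critical. Join two vertices when their rows of $\widehat U$ are within distance $n^{-1/3}$. With probability tending to one, the connected components are exactly the visible communities and one component containing all remaining vertices.
\item[(b)] Suppose that $C_j$ is invisible, and fix $\kappa>0$. Every set $\widehat C$ of at most $n^{1-\kappa}$ vertices computed from the record satisfies
\[
\frac{\Ex|\widehat C\cap C_j|}{|C_j|}=O\bigl((\log n)^{-1/3}\bigr).
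\]
The bound still holds if $\widehat C$ may use the model parameters, the blocks, the other communities, and the records of any fixed number of further normalizations for which $C_j$ is invisible.
\end{enumerate}
\end{theorem}

We say that the embedding \emph{recovers} a visible community in case (a) and \emph{loses} the community in case (b). The rule in (a) uses no model parameters. In (b), even a list of $n^{0.99}$ candidates misses almost all of the order $\sqrt n$ members, and pooling embeddings that each lose a community does not help.

\begin{remark}[Planted cliques]
For $K=1$, Eq.~\eqref{eq:thr} gives $t^2=B(1-B)$. Thus a clique of size $c\sqrt n$ in a graph of edge density $\frac12$ is lost whenever $c<1$. It can be found from the graph in nearly linear time when $c>e^{-1/2}$ (Deshpande and Montanari, 2015). The loss is caused by the embedding.
\end{remark}

\section{Elucidating network structure}\label{sec:structure}

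\subsection{The two-block stochastic block model}

For $K=2$, the second condition in Eq.~\eqref{eq:thr} says that $t_k^2>S_{kk}$ and
\begin{equation}\label{eq:hyp}
(t_1^2-S_{11})(t_2^2-S_{22})=S_{12}S_{21}.
\end{equation}
Changing the normalization only moves the threshold vector along this curve.

\subsubsection{Homogeneous balanced network structure}

If $B=\bigl[\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\bigr]$ and $\pi=(\frac12,\frac12)$, the degrees agree, and every normalization has $t_1^2=t_2^2=\frac12(a(1-a)+b(1-b))$. So ASE and LSE have the same thresholds at every density, although $\rho^\star\ne1$ in general.

\subsubsection{Core-periphery network structure}

When $\mu_1>\mu_2$, call $V_1$ the \emph{core} and $V_2$ the \emph{periphery}.

\begin{theorem}[Two truths]\label{thm:two}
In every two-block model with $\mu_1>\mu_2$,
\[
\tA_1<\tL_1\qquad\text{and}\qquad\tL_2<\tA_2 .
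\]
Let $J=2$, and let $C_1\subset V_1$ and $C_2\subset V_2$ have strengths $\theta_1\in(\tA_1,\tL_1)$ and $\theta_2\in(\tL_2,\tA_2)$. Then ASE recovers $C_1$ and loses $C_2$, while LSE recovers $C_2$ and loses $C_1$. If also
\begin{equation}\label{eq:below}
(\theta_1^2-S_{11})(\theta_2^2-S_{22})<S_{12}S_{21},
\end{equation}
which holds whenever $(\theta_1,\theta_2)$ is close to $(\tA_1,\tL_2)$, then every normalization loses at least one of the two communities.
\end{theorem}

For example, take $B=\bigl[\begin{smallmatrix}0.5&0.1\\0.1&0.1\end{smallmatrix}\bigr]$ and $\pi=(\frac12,\frac12)$, a model for which the Chernoff ratio prefers ASE. Solving Eq.~\eqref{eq:thr} numerically gives the following values.
\begin{center}
\begin{tabular}{lcccc}
\hline
&$t_1$&$t_2$&critical clique size, core&critical clique size, periphery\\
\hline
ASE&0.363&0.583&$0.73\sqrt n$&$0.65\sqrt n$\\
LSE&1.075&0.217&$2.15\sqrt n$&$0.24\sqrt n$\\
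\hline
\end{tabular}
\end{center}
A clique of size $\sqrt n$ in the core and a clique of size $\sqrt n/4$ in the periphery satisfy all the conditions of Theorem~\ref{thm:two}.

\subsubsection{Rank one network structure}

Both gaps in Theorem~\ref{thm:two} can be arbitrarily large in the same model. Let $B=\gamma pp^\top$ with $p_1>p_2$, and let $\gamma\to0$. By scaling and continuity, $t/\sqrt\gamma$ tends to the solution of Eq.~\eqref{eq:thr} for $S_{kl}=\pi_lp_kp_l$. For this matrix the second condition reads $\sum_k\pi_kp_k^2/t_k^2=1$.

Substitution shows that the limit for LSE is $\tL_k=p_k$. For ASE it has the form $\tA_k=E-cp_k$ with $c>0$. Hence $\tA_1<\bar p<\tA_2$, where $\bar p^2:=\sum_k\pi_kp_k^2$. If $p=(1,h^2)$ and $\pi_1=h^2$, then $h\le\bar p\le\sqrt2\,h$, so that
\[
\tL_1/\tA_1>1/(\sqrt2\,h)\qquad\text{and}\qquad\tA_2/\tL_2>1/h .
\]
Both ratios diverge as $h\to0$.

\subsection{The $K$-block stochastic block model}

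The surface
\[
\mathcal T:=\bigl\{t\in(0,\infty)^K:\spr\bigl(S\diag(t)^{-2}\bigr)=1\bigr\}
\]
depends on the background alone, and it contains every threshold vector.

\begin{theorem}[Conservation law]\label{thm:cons}
For every $(B,\pi)$ the following hold.
\begin{enumerate}
\item[(a)] If $(\varphi_k)$ and $(\varphi'_k)$ are not proportional, then each of $\varphi,\varphi'$ has the strictly smaller threshold in some block.
\item[(b)] Every normalization has $\max_kt_k\ge\sqrt{\spr(S)}$. Equality holds if and only if
\begin{equation}\label{eq:minimax}
\varphi_k\ \propto\ \spr(S)+\sum_lS_{kl}.
\end{equation}
\end{enumerate}
If the degrees $\mu_k$ are distinct, then also:
\begin{enumerate}
\item[(c)] Every point of $\mathcal T$ is the threshold vector of some normalization.
\item[(d)] One can place a community in each block so that each is recovered by some normalization, while every normalization loses at least $K-1$ of them.
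\end{enumerate}
\end{theorem}

By the last sentence of Theorem~\ref{thm:main}(b), the graph in (d) cannot be analyzed with fewer than $K$ of these embeddings, however they are combined.

\begin{remark}[The minimax normalization]
As the entries of $B$ are scaled to zero, the right side of Eq.~\eqref{eq:minimax} is asymptotic to $\mu_k+\spr(B\diag(\pi))$. This is the regularized Laplacian in which the largest eigenvalue of $\Ex A^\circ$ is added to each degree. Qin and Rohe (2013) recommend adding the average degree. Related choices arise from the Bethe Hessian (Saade, Krzakala, and Zdeborov\'a, 2014; Dall'Amico, Couillet, and Tremblay, 2019). Part (b) gives a uniqueness statement for every $B$, and shows that in dense graphs the degrees should be replaced by sums of edge variances.
\end{remark}

The next result says where ASE wins. For LSE, take $\varphi_k=\mu_k$.

\begin{theorem}[ASE favors the core]\label{thm:core}
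Suppose that $(\varphi_k)$ is not constant, and let $t=t(\varphi)$. Put $\mathcal A:=\{k:\tA_k<t_k\}$, $\mathcal N:=\{k:t_k<\tA_k\}$ and $w_k:=\pi_k|1/\tA_k-1/t_k|$. Both sets are nonempty, and
\[
\frac{\sum_{k\in\mathcal A}w_k\varphi_k}{\sum_{k\in\mathcal A}w_k}>\frac{\sum_{k\in\mathcal N}w_k\varphi_k}{\sum_{k\in\mathcal N}w_k}.
\]
If $B$ has rank one, entries at most $\frac12$, and non-constant degrees, then there is a cutoff $\mu^\star$ such that $\tA_k<\tL_k$ when $\mu_k>\mu^\star$, and $\tL_k<\tA_k$ when $\mu_k<\mu^\star$.
\end{theorem}

Thus in every model with unequal degrees, the blocks where ASE beats LSE have larger weighted average degree than those where LSE beats ASE.

\section{Discussion and Conclusions}\label{sec:disc}

The Chernoff ratio ranks ASE and LSE by a single number for each model. For small communities, no such ranking can hold throughout a graph with unequal degrees. A normalization that lowers the threshold in one block raises it in another, and what falls below the threshold cannot be restored by a better clustering method. The association between ASE and core-periphery structure proposed by Cape, Tang, and Priebe holds inside the core and is reversed inside the periphery, at every density.

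The results support using several embeddings, or embedding again within each large block. Applied to the subgraph induced on $V_k$, Theorem~\ref{thm:main} gives the threshold $\sqrt{S_{kk}}$, which is the infimum of $t_k$ over $\mathcal T$. The conservation law constrains smooth degree normalizations of the whole graph. It does not apply to such two-stage methods, or to matrices that amplify degree fluctuations, such as those of Ma and Kunisky (2025).

We have not treated critical communities or edge probabilities that vanish with $n$. The exponent $1/30$ has not been optimized, and we do not know how many eigenvectors are needed before an invisible community reappears. We also do not claim that the mechanism here is the one at work in the connectome data.

\section{Supplementary material}\label{sec:supp}

Let $\Phi$ be the diagonal matrix equal to $\Phi_k:=\varphi(n^{-1}\sum_l|V_l|B_{kl})$ on $V_k$. Put
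\[
H:=n^{-1/2}\Phi^{-1/2}(A^\circ-\Ex A^\circ)\Phi^{-1/2},\qquad P:=n^{-1/2}\Phi^{-1/2}(\Ex A^\circ)\Phi^{-1/2}.
\]
Theorem~\ref{thm:aek} applies to $H$, and $G,m,E_n$ refer to this matrix from now on.

\subsection{Geometry of the thresholds}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Let $(t,E)$ solve Eq.~\eqref{eq:thr} for some positive matrix $S$. By the Perron--Frobenius theorem there is $\ell>0$ with $\ell^\top S=\ell^\top\diag(t)^2$. For every positive vector $t'$,
\begin{equation}\label{eq:amgm}
\ell^\top\bigl(t'+S(1/t')\bigr)=\sum_k\ell_k\bigl(t'_k+t_k^2/t'_k\bigr)\ge2\sum_k\ell_kt_k=E\sum_k\ell_k\varphi_k,
\end{equation}
with equality only at $t'=t$. (This is a form of the variational formula of Lehner, 1999, for the spectral edge.) A second solution $(t',E')$ therefore has $E'\ge E$. By symmetry $E'=E$, and then $t'=t$.

Taking $t'=\mathbf 1$ in Eq.~\eqref{eq:amgm} gives $E\le\max_k(1+\sum_lS_{kl})/\varphi_k$. Also $\sqrt{S_{kk}}\le t_k\le E\varphi_k$. By compactness and uniqueness, solutions for a convergent sequence of parameters with positive limit converge to a solution for the limit. This proves continuity, and it reduces existence to the parameters $\Phi_k$ and $S^{(n)}_{kl}:=n^{-1}|V_l|B_{kl}(1-B_{kl})$.

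For these, put $x_k(\lambda):=m_k(\lambda)/\Phi_k$. Then $1/x+S^{(n)}x=\lambda(\Phi_k)_k$. Differentiating at $\lambda>E_n$, with $X:=\diag(x)$, gives
\[
(X^{-2}-S^{(n)})(-dx/d\lambda)=(\Phi_k)_k>0.
\]
Since $-dx/d\lambda>0$, it follows that $\spr(S^{(n)}X^2)<1$. Suppose this inequality remained strict at $\lambda=E_n$. The implicit function theorem would then continue $x$ analytically through $E_n$, with real values on the real axis. This is impossible because $E_n$ lies in the support of $\nu_i$. So $(1/x(E_n),E_n)$ is a solution.
\end{proof}

The proof also shows that
\begin{equation}\label{eq:edge}
m_k(E_n)/\Phi_k\to1/t_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
The spectral radius of a positive matrix is strictly increasing in each entry. So if $t,t'\in\mathcal T$ and $t\le t'$ entrywise, then $t=t'$. By Eq.~\eqref{eq:thr}, $t$ determines $(\varphi_k)$ up to a factor. This proves (a).

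Conversely, if $t\in\mathcal T$ and $\varphi_k\propto t_k+\sum_lS_{kl}/t_l$, then $t(\varphi)=t$ by uniqueness. When the $\mu_k$ are distinct, some normalization takes these values, which proves (c). Part (b) follows by applying both observations to the constant vector $\sqrt{\spr(S)}\,\mathbf 1\in\mathcal T$.

For (d) we may assume $K\ge2$. At $\theta_k=\sqrt{S_{kk}}$, every $2\times2$ principal submatrix of $S\diag(\theta)^{-2}$ has unit diagonal and so has spectral radius greater than one. Choose $\theta_k>\sqrt{S_{kk}}$ close enough that these spectral radii still exceed one. Then any $t\in\mathcal T$ satisfies $t_k\le\theta_k$ for at most one $k$, so at least $K-1$ communities are invisible.

Given $k$, choose $t_k\in(\sqrt{S_{kk}},\theta_k)$ and give the other coordinates a common value. As that value runs from $0$ to $\infty$, the spectral radius runs from $\infty$ to $S_{kk}/t_k^2<1$. So some such $t$ lies in $\mathcal T$. Now apply (c) and Theorem~\ref{thm:main}.
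\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The sets are nonempty by Theorem~\ref{thm:cons}(a). Let $E^{\mathrm A}$ and $E$ be the constants in Eq.~\eqref{eq:thr} for ASE and for $\varphi$. Put $g:=1/\tA-1/t$ and $N:=\diag(\tA_kt_k)$. Subtracting the two systems gives
\[
(N-S)g=(E\varphi_k-E^{\mathrm A})_k .
\]
Let $\alpha,\beta>0$ be fixed vectors of $S\diag(\tA)^{-2}$ and $S\diag(t)^{-2}$. As in Kingman (1961), the Cauchy--Schwarz inequality gives $SN^{-1}\sqrt{\alpha\beta}\le\sqrt{\alpha\beta}$ entrywise, so $\spr(SN^{-1})\le1$. Since $\diag(\pi)S$ is symmetric, the matrix $Q:=\diag(\pi)(N-S)$ is therefore positive semidefinite. Its off-diagonal entries are negative.

Write $g=g_+-g_-$ for the positive and negative parts. Both are nonzero, so $g_+^\top Qg_-<0$. Hence $g_+^\top Qg>0>g_-^\top Qg$, that is,
\[
\sum_{k\in\mathcal A}w_k(E\varphi_k-E^{\mathrm A})>0>\sum_{k\in\mathcal N}w_k(E\varphi_k-E^{\mathrm A}).
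\]
The two weighted averages thus lie on opposite sides of $E^{\mathrm A}/E$.

Now let $B=pp^\top$ with $p>0$, and let $\varphi_k=\mu_k\propto p_k$. Then $\tA_k-\tL_k=p_kF(p_k)$, where
\[
F(x)=E^{\mathrm A}/x-c_0+x\sum_l\pi_lp_l^2g_l
\]
for some real constant $c_0$. Let $p_1$ be the largest coordinate of $p$. Since $g_l<1/\tA_l$ and $B_{1l}^2\le B_{1l}(1-B_{1l})$,
\[
p_1^2\sum_l\pi_lp_l^2g_l<\sum_lS_{1l}/\tA_l<E^{\mathrm A}.
\]
So $F$ is strictly decreasing on $(0,p_1]$. It takes both signs there, and its zero gives the cutoff.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For LSE, Theorem~\ref{thm:core} forces $\mathcal A=\{1\}$ and $\mathcal N=\{2\}$. The claims about ASE and LSE then follow from Theorem~\ref{thm:main}. If neither community were invisible for some normalization, we would have $\theta\ge t$, and Eq.~\eqref{eq:hyp} would contradict Eq.~\eqref{eq:below}. Finally, Eq.~\eqref{eq:below} holds at $(\tA_1,\tL_2)$ because $\tA$ satisfies Eq.~\eqref{eq:hyp} and $\tL_2<\tA_2$.
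\end{proof}

\subsection{Eigenvectors at and beyond the spectral edge}

Let $y_j:=\mathbf 1_{C_j}/\sqrt{s_j}$ and $\vartheta_j:=s_j(q_j-B_{k(j)k(j)})/(\sqrt n\,\Phi_{k(j)})$. By Eq.~\eqref{eq:edge},
\begin{equation}\label{eq:ratio}
|\vartheta_j|\,m_{k(j)}(E_n)\to\theta_j/t_{k(j)} .
\end{equation}
Decompose
\begin{equation}\label{eq:M}
M:=n^{-1/2}\Phi^{-1/2}A\Phi^{-1/2}=H+P+\sum_j\vartheta_jy_jy_j^\top+W,\qquad W=\sum_jW_j .
\end{equation}
Given the communities, $W_j$ is supported on $C_j\times C_j$, and its entries are centered, independent up to symmetry, and $O(n^{-1/2})$. The matrix Bernstein inequality (Tropp, 2012) and Hoeffding's inequality give
\begin{equation}\label{eq:W}
\|W\|\prec n^{-1/4},\qquad\|Wy_j\|_\infty+|y_j^\top Wy_j|\prec n^{-1/2},\qquad\|D-\Phi\|\prec n^{-1/2}.
\end{equation}
Thus $L=\Gamma M\Gamma$, where $\Gamma:=(\Phi D^{-1})^{1/2}$ satisfies $\|\Gamma-I\|\prec n^{-1/2}$.

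The matrix $P$ has $d_0$ nonzero eigenvalues, all of order $\sqrt n$ in modulus. Let the columns of $T$ be an orthonormal basis of its range. They are constant on blocks, so their entries are $O(n^{-1/2})$. By Weyl's inequality there is a constant $\Lambda>\sup_nE_n$ such that, with overwhelming probability, $|\lambda_r|$ is of order $\sqrt n$ for $r\le d_0$ and at most $\Lambda$ for $r>d_0$. The rows of $L$ have bounded norm, so on that event
\begin{equation}\label{eq:lead}
\|u_r\|_\infty\le Cn^{-1/2}\qquad(r\le d_0).
\end{equation}

The next lemma concerns all approximate eigenvectors. This allows it to absorb the random degrees in $D$.

\begin{lemma}\label{lem:flat}
The following hold simultaneously for all $\eta\in[n^{-1/2},1]$, all real $\lambda$ with $E_n\le|\lambda|\le\Lambda$, and all unit vectors $u$ with $\|(L-\lambda)u\|\le\eta$.
\begin{enumerate}
\item[(i)] $\bigl\|u-\sum_j\langle y_j,u\rangle y_j\bigr\|_\infty\prec\eta^{3/4}$.
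\item[(ii)] If $\eta\le n^{-1/4}$ and $C_j$ is invisible, then $\langle y_j,u\rangle\prec\eta^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the communities, which are independent of $H$. Put $v:=\Gamma u$. Since $\|v-u\|\prec n^{-1/2}$, it suffices to prove the bounds for $v$. Let $z:=\lambda+\mathrm i\eta$ and $f:=(z-M)v$. The identity
\[
(M-\lambda)v=\Gamma^{-1}(L-\lambda)u+\lambda(\Gamma^{-1}-\Gamma)u
\]
gives $\|f\|\prec\eta$. Eq.~\eqref{eq:M} then gives $\|Pv\|\prec1$, and so $\|T^\top v\|\prec n^{-1/2}$. With $G=G(z)$ and $m=m(z)$,
\begin{equation}\label{eq:rep}
v=Gf+Gb,\qquad b:=Pv+\sum_j\vartheta_j\langle y_j,v\rangle y_j+Wv .
\end{equation}

Call the coordinate vectors, the $y_j$, and the columns of $T$ \emph{test vectors}. For any two of them, Theorem~\ref{thm:aek} gives $a^\top(G-m)a'\prec n^{-1/2}\eta^{-1/4}\le\eta^{3/4}$. It follows that
\[
\|G^*a\|^2=\eta^{-1}|\operatorname{Im}a^\top Ga|\prec\eta^{-1/2},\qquad\text{and hence}\qquad a^\top Gf\prec\eta^{3/4}.
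\]
The vector $Wv$ has $O(\sqrt n)$ nonzero entries, so $\|Wv\|_1\prec1$. Thus $b$ is a combination of test vectors whose coefficients have absolute sum $O_\prec(1)$. For every test vector $a$ we obtain
\begin{equation}\label{eq:test}
a^\top v=a^\top mb+O_\prec(\eta^{3/4}).
\end{equation}

Take $a$ to be a coordinate vector, and note that $\|Pv\|_\infty\prec n^{-1/2}$. With the bounded numbers $\alpha_j:=m_{k(j)}\vartheta_j\langle y_j,v\rangle$, we get
\begin{equation}\label{eq:sup}
\Bigl\|v-\sum_j\alpha_jy_j-mWv\Bigr\|_\infty\prec\eta^{3/4}.
\end{equation}
So the restriction of $v-\sum_j\alpha_jy_j$ to $\bigcup_jC_j$ has norm $O_\prec(n^{-1/4}+n^{1/4}\eta^{3/4})$. Multiplying by $W$ gives
\begin{equation}\label{eq:Wv}
\Bigl\|Wv-\sum_j\alpha_jWy_j\Bigr\|\prec\eta^{3/4}.
\end{equation}
By Eq.~\eqref{eq:W}, $\|Wv\|_\infty\prec\eta^{3/4}$, so the term $mWv$ can be dropped from Eq.~\eqref{eq:sup}. Replacing $\alpha_j$ by $\langle y_j,v\rangle$ at most doubles the error. This proves (i).

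Now let $\eta\le n^{-1/4}$. Then $m(z)=m(\lambda)+o(1)$, and the numbers $m_k(\lambda)$ have a common sign and are bounded away from zero. So $T^\top mT$ has a bounded inverse. Apply Eq.~\eqref{eq:test} to the columns of $T$, using $\|T^\top y_j\|=O(n^{-1/4})$. This gives the first bound below. Then apply it to $y_j$, using that bound and Eqs.~\eqref{eq:W} and~\eqref{eq:Wv}, to get the second:
\begin{equation}\label{eq:secular}
\|Pv\|\prec\eta^{3/4}+n^{-1/4},\qquad\bigl(1-\vartheta_jm_{k(j)}(z)\bigr)\langle y_j,v\rangle\prec\eta^{3/4}\quad(j\in[J]).
\end{equation}
If $C_j$ is invisible, the factor in parentheses is bounded away from zero, by Eq.~\eqref{eq:ratio} and $|m_k(\lambda)|\le m_k(E_n)$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:top}
For $d_0<r\le d\le n^{1/30}$ we have $|\lambda_r|\ge E_n-O_\prec(n^{-1/2})$ and
\[
\Bigl\|u_r-\sum_j\langle y_j,u_r\rangle y_j\Bigr\|_\infty\prec n^{-3/8}.
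\]
If $C_j$ is invisible, then also $\langle y_j,u_r\rangle\prec n^{-3/8}$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:aek}(i), the $d+d_0+J$ largest eigenvalues of $H$ are within $n^{-1/2}$ of $E_n$ with overwhelming probability. Let $v$ be a unit vector in the span of their eigenvectors, and put $z:=E_n+\mathrm in^{-1/2}$. Then $v=G(z)f$ with $\|f\|\le2n^{-1/2}$, so $\|v\|_\infty\prec n^{-3/8}$ as in the preceding proof. Hence
\[
v^\top Wv\prec n^{-1/4}\cdot n^{1/2}\cdot n^{-3/4}=n^{-1/2}.
\]
The vectors in this span that are orthogonal to $T$ and to every $y_j$ form a subspace of dimension at least $d$. Its unit vectors satisfy $v^\top Mv\ge E_n-O_\prec(n^{-1/2})$. The Courant--Fischer theorem and $L=\Gamma M\Gamma$ give the bound on $|\lambda_r|$. The other claims follow from Lemma~\ref{lem:flat} with $\eta=n^{-1/2+\xi}$ and $\xi$ arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

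\subsubsection{Proof of Theorem~\ref{thm:main}: visible communities}

Let $U:=[u_1|\cdots|u_d]$. By Lemma~\ref{lem:top}, Eq.~\eqref{eq:lead} and Gaussian tail bounds, row $i$ of $\widehat U$ is within $O_\prec(\sqrt d\,n^{-3/8})$ of $U^\top y_j/\sqrt{s_j}$ if $i$ lies in a visible community $C_j$. Otherwise it is within that distance of the origin. This error is $o(n^{-1/3})$.

Let the columns of $Y$ be the vectors $y_j$ of the visible communities, and let $J'$ be their number. It remains to show that the least singular value of $U^\top Y$ is bounded below. The centers are then at distance at least $cn^{-1/4}$ from one another and from the origin, which proves (a). All estimates below hold with overwhelming probability.

We first count outlying eigenvalues. By Eq.~\eqref{eq:ratio} and H\"older continuity, there is $c>0$ such that $|\vartheta_j|m_{k(j)}(x)\ge1+c$ for every visible $j$, where $x:=E_n+2c$. Write $M-W=H+R\Theta R^\top$ with
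\[
R:=[T|y_1|\cdots|y_J],\qquad\Theta:=\diag(T^\top PT,\vartheta_1,\dots,\vartheta_J).
\]
Since $G(x)$ is positive definite, the number of eigenvalues of $M-W$ above $x$ equals the number of eigenvalues of $G(x)^{1/2}R\Theta R^\top G(x)^{1/2}$ above one. This in turn is the number of positive eigenvalues of $\Theta-(R^\top G(x)R)^{-1}$. Theorem~\ref{thm:aek} at $x+\mathrm in^{-1/2}$ gives
\[
R^\top G(x)R=\diag\bigl(T^\top m(x)T,\ m_{k(1)}(x),\dots,m_{k(J)}(x)\bigr)+o(1).
\]
So each positive eigenvalue of $P$, and each visible $j$ with $\vartheta_j>0$, contributes one eigenvalue above $x$. The same argument applies below $-x$. By Eq.~\eqref{eq:W}, we conclude that $E_n+c\le|\lambda_r|\le\Lambda$ for $d_0<r\le d_0+J'$.

For such $r$, the matrix $G(\lambda_r)$ is bounded. Eqs.~\eqref{eq:rep} and~\eqref{eq:secular} with $\eta=n^{-1/2}$ give
\[
u_r=\sum_{j\text{ visible}}\vartheta_j\langle y_j,u_r\rangle G(\lambda_r)y_j+o(1),\qquad\bigl(1-\vartheta_jm_{k(j)}(\lambda_r)\bigr)\langle y_j,u_r\rangle=o(1).
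\]
For visible $j$, let $z_j$ be the real solution of $\vartheta_jm_{k(j)}(z_j)=1$ with $|z_j|\ge x$. It is bounded. By the integral representation of $m_k$ and the resolvent identity,
\[
\|G(\lambda_r)-G(z_j)\|\le C|\lambda_r-z_j|\le C'\,|1-\vartheta_jm_{k(j)}(\lambda_r)| .
\]
We may therefore replace $G(\lambda_r)$ by $G(z_j)$ in the $j$th term.

Let $U'$ consist of these $J'$ eigenvectors, and let $F$ have columns $\vartheta_jG(z_j)y_j$. We have shown that $U'=FY^\top U'+o(1)$, with $\|F\|\le C$. Since $U'$ has orthonormal columns, the square matrix $Y^\top U'$ has a bounded inverse. Its transpose consists of rows of $U^\top Y$, which completes the proof of (a). \qed

\subsubsection{Proof of Theorem~\ref{thm:main}: invisible communities}

Erasing a community can change an eigenvector at the spectral edge completely, so we do not compare individual eigenvectors. We show instead that each $u_r$ lies near a subspace of dimension much less than $\sqrt n$, determined by the rounded eigenvalue and the graph with the community erased. Such vectors cannot convey the order $\sqrt n\log n$ nats needed to describe the community.

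Let $C_j\subset V_k$ be invisible. Let $A'$ be constructed like $A$, except that the edges inside $C_j$ are not redrawn, and let $D',L'$ be the corresponding matrices. Let $\mathcal F$ be generated by $A'$ and the other communities. Then $A'$ follows Definition~\ref{def:model} with $J-1$ communities. Given $\mathcal F$, the set $C_j$ is uniform among the subsets of size $s_j$ of $V':=V_k\setminus\bigcup_{j'\ne j}C_{j'}$.

\emph{Step 1: spectral subspaces of $L'$.}
For $\lambda,\eta$ as in Lemma~\ref{lem:flat}, let $\Pi(\lambda,\eta)$ be the spectral projection of $L'$ for $[\lambda-\eta,\lambda+\eta]$. Let $Q$ be the projection onto the span of the $y_{j'}$, $j'\ne j$. Lemma~\ref{lem:flat}(i), applied to $A'$, says that $\|\Pi(\lambda,\eta)(I-Q)e_i\|^2\prec\eta^{3/2}$ for every coordinate vector $e_i$. Summing over $i$ gives
\begin{equation}\label{eq:rank}
\rank\Pi(\lambda,\eta)\prec n\eta^{3/2}.
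\end{equation}
Also $\|\Pi(\lambda,\eta)e_i\|^2\prec\eta^{3/2}$ for $i\in V'$, because $Qe_i=0$ there.

We use the matrix Chernoff inequality (Tropp, 2012). If $X_i$ are independent positive semidefinite $n\times n$ matrices of norm at most $\beta$, and $x\ge6\|\sum_i\Ex X_i\|$, then $\|\sum_iX_i\|\ge x$ has probability at most $n2^{-x/\beta}$. Given $\mathcal F$, couple $C_j$ so that with overwhelming probability it lies in a set containing each vertex of $V'$ independently with probability $2s_j/|V'|$. Let $X_i$ be $\Pi e_ie_i^\top\Pi$ times the indicator that $i$ is in this set. Then $\|\sum_i\Ex X_i\|=O(n^{-1/2})$. There are at most $n^2$ distinct projections $\Pi(\lambda,\eta)$, so a union bound gives
\begin{equation}\label{eq:restrict}
\|\Pi(\lambda,\eta)h\|\prec(\eta^{3/4}+n^{-1/4})\|h\|\qquad\text{for all $h$ supported on $C_j$.}
\end{equation}

\emph{Step 2: each $u_r$ is near a small subspace.}
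The matrices $D$ and $D'$ differ only on $C_j$, and there by $O(n^{-1/2})$. Put $\tilde u_r:=(D'D^{-1})^{1/2}u_r$. The eigenvalue equation for $u_r$ becomes
\begin{equation}\label{eq:h}
(\lambda_r-L')\tilde u_r=h_r:=D'^{-1/2}\Bigl[n^{-1/2}(A-A')-\lambda_r(D-D')\Bigr]D^{-1/2}u_r .
\end{equation}
The vector $h_r$ is supported on $C_j$, and $n^{-1/2}(A-A')=\Phi_k(\vartheta_jy_jy_j^\top+W_j)$.

Suppose first that $r>d_0$. By Lemma~\ref{lem:top}, $\langle y_j,u_r\rangle\prec n^{-3/8}$, and the restriction of $u_r$ to $C_j$ has norm $O_\prec(n^{-1/8})$. With Eq.~\eqref{eq:W}, this gives $\|h_r\|\prec n^{-3/8}$. Also $\|\tilde u_r-u_r\|=O(n^{-1/2})$.

Let $\bar\lambda_r$ be a point of $\{E_n\le|\lambda|\le\Lambda\}$ nearest to the rounded value of $\lambda_r$. Then $\bar\lambda_r-\lambda_r\prec n^{-1/2}$. Put
\[
\omega:=n^{-5/14},\qquad\Pi_r:=\Pi(\bar\lambda_r,\omega).
\]
For $\eta=\omega,2\omega,4\omega,\dots$ up to $\frac12$, Eqs.~\eqref{eq:restrict} and~\eqref{eq:h} give
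\[
\bigl\|\bigl(\Pi(\bar\lambda_r,2\eta)-\Pi(\bar\lambda_r,\eta)\bigr)\tilde u_r\bigr\|\prec\eta^{-1}(\eta^{3/4}+n^{-1/4})\,n^{-3/8}\le2n^{-15/56}.
\]
The part of $\tilde u_r$ at spectral distance more than $\frac12$ from $\bar\lambda_r$ has norm $O(\|h_r\|)$. Summing the $O(\log n)$ terms and using Eq.~\eqref{eq:rank}, we obtain
\begin{equation}\label{eq:near1}
\rank\Pi_r\prec n^{13/28},\qquad\|(I-\Pi_r)u_r\|^2\prec n^{-15/28}\qquad(r>d_0).
\end{equation}

For $r\le d_0$, let $\Pi_r$ project onto the $d_0$ leading eigenvectors of $L'$. By Eq.~\eqref{eq:lead}, the restriction of $u_r$ to $C_j$ has norm $O(n^{-1/4})$. The bracket in Eq.~\eqref{eq:h} has bounded norm. So $\|h_r\|=O(n^{-1/4})$ and $\|\tilde u_r-u_r\|=O(n^{-3/4})$. The remaining eigenvalues of $L'$ are at distance at least $c\sqrt n$ from $\lambda_r$. Hence, with overwhelming probability,
\begin{equation}\label{eq:near2}
\rank\Pi_r=d_0,\qquad\|(I-\Pi_r)u_r\|^2\le Cn^{-3/2}\qquad(r\le d_0).
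\end{equation}

\emph{Step 3: the information in the record.}
The rounded eigenvalues have entropy $O(d\log n)$. Together with $\mathcal F$, they determine every $\Pi_r$. For a unit vector $u$ and a projection $\Pi$, the formula for Gaussian relative entropy gives
\[
2\,\mathrm{KL}\bigl(\mathcal N(u,\sigma^2I)\,\big\|\,\mathcal N(0,\sigma^2I+\Pi)\bigr)\le1+\rank(\Pi)\log(1+\sigma^{-2})+\sigma^{-2}\|(I-\Pi)u\|^2 .
\]
Mutual information is at most the mean relative entropy of the channel output from any reference law. Given $\mathcal F$ and the rounded eigenvalues, take the reference law $\bigotimes_r\mathcal N(0,\sigma_r^2I+\Pi_r)$ for $\widehat U$. By the chain rule and data processing, the conditional mutual information $\mathcal I$ between $C_j$ and the record, given $\mathcal F$, satisfies
\[
\mathcal I\le Cd\log n+C\sum_{r\le d}\Ex\Bigl[\rank(\Pi_r)\log n+\sigma_r^{-2}\|(I-\Pi_r)u_r\|^2\Bigr].
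\]
The bracket is always bounded by a power of $n$, so the events on which Eqs.~\eqref{eq:near1} and~\eqref{eq:near2} fail contribute $o(1)$. For every $\xi>0$ we get
\[
\mathcal I\le C\,d\,\varepsilon^{-2}n^{13/28+\xi}+C\sqrt n\,(\log n)^{2/3}.
\]
Since $\frac{13}{28}+\frac1{30}<\frac12$, this shows that $\mathcal I=O(\sqrt n\,(\log n)^{2/3})$. For several normalizations, recorded with independent noise, $\mathcal F$ is the same and the bounds add.

\emph{Step 4: from information to overlap.}
Put $\zeta:=\kappa\log n$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial. So for each fixed set $F$ of at most $n^{1-\kappa}$ vertices,
\[
\log\Ex\bigl[e^{\zeta|F\cap C_j|}\mid\mathcal F\bigr]\le s_j\,e^\zeta\,|F|/|V'|=O(s_j).
\]
Apply the Donsker--Varadhan inequality, given $\mathcal F$, to the joint law of $(C_j,\widehat C)$ and the product of its marginals. By data processing,
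\[
\kappa\log n\cdot\Ex|\widehat C\cap C_j|\le\mathcal I+O(s_j)=O\bigl(s_j(\log n)^{2/3}\bigr).
\]
The argument allows $\widehat C$ to depend on $\mathcal F$, so this proves (b). \qed

\section*{References}
\small

Ajanki, O.~H., L.~Erd\H{o}s, and T.~Kr\"uger (2017). Universality for general Wigner-type matrices. \emph{Probab.\ Theory Related Fields} 169.

Ajanki, O.~H., L.~Erd\H{o}s, and T.~Kr\"uger (2019). Quadratic vector equations on complex upper half-plane. \emph{Mem.\ Amer.\ Math.\ Soc.} 261.

Alon, N., M.~Krivelevich, and B.~Sudakov (1998). Finding a large hidden clique in a random graph. \emph{Random Structures Algorithms} 13.

Baik, J., G.~Ben Arous, and S.~P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann.\ Probab.} 33.

Benaych-Georges, F. and R.~R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv.\ Math.} 227.

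Bhattacharya, B., A.~Chakrabarty, and R.~S. Hazra (2026). Outlier eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank perturbations. arXiv:2601.10204.

Bloemendal, A., A.~Knowles, H.-T. Yau, and J.~Yin (2016). On the principal components of sample covariance matrices. \emph{Probab.\ Theory Related Fields} 164.

Cape, J., M.~Tang, and C.~E. Priebe (2019). On spectral embedding performance and elucidating network structure in stochastic block model graphs. \emph{Network Science} 7. arXiv:1808.04855.

Dall'Amico, L., R.~Couillet, and N.~Tremblay (2019). Optimal Laplacian regularization for sparse spectral community detection. arXiv:1912.01419.

Deshpande, Y. and A.~Montanari (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Found.\ Comput.\ Math.} 15.

Dhara, S., J.~Gaudio, E.~Mossel, and C.~Sandon (2024). The power of two matrices in spectral algorithms for community recovery. \emph{IEEE Trans.\ Inform.\ Theory} 70.

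Kingman, J.~F.~C. (1961). A convexity property of positive matrices. \emph{Quart.\ J.\ Math.} 12.

Knowles, A. and J.~Yin (2013). The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm.\ Pure Appl.\ Math.} 66.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer.\ J.\ Math.} 121.

Ma, Y. and D.~Kunisky (2025). Nonlinear Laplacians: tunable principal component analysis under directional prior information. Preprint.

Montanari, A., D.~Reichman, and O.~Zeitouni (2017). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{IEEE Trans.\ Inform.\ Theory} 63.

Nadakuditi, R.~R. and M.~E.~J. Newman (2012). Graph spectra and the detectability of community structure in networks. \emph{Phys.\ Rev.\ Lett.} 108.

Park, J. and N.~Hao (2026). Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

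Pham, M.~T. and I.~Gallagher (2026). The ASE-LSE disagreement landscape: an end-to-end characterisation of extremes and structural drivers. arXiv:2605.22346.

Priebe, C.~E., Y.~Park, J.~T. Vogelstein, J.~M. Conroy, V.~Lyzinski, M.~Tang, A.~Athreya, J.~Cape, and E.~Bridgeford (2019). On a two-truths phenomenon in spectral graph clustering. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} 116.

Qin, T. and K.~Rohe (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. \emph{Adv.\ Neural Inf.\ Process.\ Syst.} 26.

Saade, A., F.~Krzakala, and L.~Zdeborov\'a (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{Adv.\ Neural Inf.\ Process.\ Syst.} 27.

Sarkar, P. and P.~J. Bickel (2015). Role of normalization in spectral clustering for stochastic blockmodels. \emph{Ann.\ Statist.} 43.

Tang, M. and C.~E. Priebe (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann.\ Statist.} 46.

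Tiomoko Ali, H. and R.~Couillet (2016). Spectral community detection in heterogeneous large networks. arXiv:1611.01096.

Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12.

\end{document}
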